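\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{\textbf{A Superpolynomial Lower Bound for Limited-Memory Gradient Methods\\ in Convex Optimization under Flatness and Growth}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An explicit discretization of an inertial or primal-dual flow reads gradients and stores a few vectors. Cutting-plane methods store a matrix, and their cost is polynomial in the dimension $d$ and in the logarithm of the condition number $\kappa$. We prove that no gradient method with $d^{2-\delta}$ bits of memory has such a guarantee. For large $d$ and $d^{400}\le\kappa\le e^d$, every such method, even a randomized one, needs
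\[
d^{-2}\,(\log_d\kappa)^{\Omega(\delta\log d)}
\]
exact gradient evaluations to reach constant accuracy. This is superpolynomial in $d$ whenever $\kappa$ is. The hard functions are smooth and strongly convex, and they satisfy the flatness and growth conditions globally. To our knowledge, this is the first superpolynomial query lower bound for convex minimization under a memory constraint. Queries may have superpolynomially many digits, and function values may be supplied with superpolynomially small relative error. In this model the result gives a negative answer to a question of Woodworth and Srebro. Exact function values are not covered.
\end{abstract}
\end{frontmatter}

\section{Introduction}
The starting point of this work is the block problem
\begin{equation}\label{prob}
\min_x\Big\{F(x)=\sum_i f^i(x^i)\ :\ Ax=\sum_iA^ix^i=b\Big\},
\end{equation}
with convex $f^i$ and Lagrangian $\mathcal L(x,\lambda)=F(x)+\langle\lambda,Ax-b\rangle$. Ishii and Narushima~\cite{IN} attach to it the system
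\begin{equation}\label{flow}
0\in2\ddot x+\frac{\alpha}{t}\dot x+\partial_x\mathcal L(x,\lambda),\qquad \frac{\rho}{t}\dot\lambda=A(x+\dot x)-b .
\end{equation}
They state decay rates under flatness and growth conditions on $\mathcal L$, and leave open what the continuous analysis implies for discrete algorithms.

Every explicit discretization of a system like \eqref{flow} sees the objective only through its gradient, and carries only a few vectors from one step to the next. We study what methods with these two features can achieve when the geometry is favorable. Let $d$ be the dimension, and let $\kappa\ge d$ be the ratio of the largest curvature to the quadratic growth constant. Momentum methods need $O(\sqrt\kappa)$ gradients per digit of accuracy. Cutting-plane methods need only $O(d\log\kappa)$, but they store a matrix. One might hope that a better flow, with adaptive damping, restarts or many auxiliary variables, needs only $\mathrm{poly}(d,\log\kappa)$ gradients. We prove that this is impossible.

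\subsection{Applications}
We impose no form on the update rule. The bound covers momentum and primal-dual gradient methods, nonlinear conjugate gradients, and limited-memory quasi-Newton and Anderson schemes whose stored data fit in $d^{2-\delta}$ bits. It allows line searches that use slopes or approximate values. It also applies to proximal oracles with a fixed step and to fixed-point problems for contractions.

\subsection{Related works}
\subsubsection{Dynamical system approach}
Su, Boyd and Cand\`es~\cite{SBC} described Nesterov's method by a damped second-order equation. Aujol, Dossal and Rondepierre~\cite{ADR} determined its rates under flatness and growth, and \cite{IN} transfers these conditions to \eqref{prob}. The classical lower bounds behind the optimality of acceleration~\cite{NY,OX} concern iteration counts below the dimension. Bounds for larger counts are known for oblivious methods~\cite{AS}, whose coefficients cannot adapt to the objective. Neither type excludes an adaptive low-memory method with cost $\mathrm{poly}(d,\log\kappa)$.

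\subsubsection{Memory and oracle complexity}
Woodworth and Srebro~\cite[Question~2]{WS} asked whether a Lipschitz convex function can be minimized to accuracy $\epsilon$ with $\tilde O(d)$ bits and $\mathrm{poly}(d)$ queries, when $1/\epsilon=d^{\omega(1)}$ and $\log(1/\epsilon)=d^{o(1)}$. Marsden et al.~\cite{MSSV} proved the first tradeoff between memory and queries. It was strengthened in \cite{BZJ,CP} and recently by Menart, Nikolov and Shamir~\cite{MNS}. To our knowledge, all these query lower bounds are polynomial in $d$ and $\log(1/\epsilon)$, and nothing stronger was known for gradient-only oracles.

Superpolynomial bounds are known for feasibility problems with a separation oracle, by Blanchard~\cite{B}; see also Yu and Blanchard~\cite{YB}. As noted in \cite{B}, these do not transfer to minimization. The oracle of \cite{B} changes during the run, whereas gradients must come from one convex function. Table~\ref{tab} compares several of these results.

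\begin{table}[htbp]
\centering\small
\caption{Query lower bounds under a memory constraint}\label{tab}
\begin{tabular}{lllll}
\toprule
Study&Oracle&Randomized&Memory&Queries\\
\midrule
\cite{MSSV}&value and subgradient&yes&$d^{1.25-\delta}$&$\tilde\Omega(d^{1+4\delta/3})$\\
\cite{BZJ}&value and subgradient&no&$d^{2-\delta}$&$\tilde\Omega(d^{1+\delta/3})$\\
\cite{CP}&value and subgradient&yes&$d^{2-\delta}$&$d^{1+\delta/6-o(1)}$\\
\cite{B}&separation (feasibility)&yes&$d^{1+o(1)}$&$\epsilon^{-2+o(1)}$\\
This paper&gradient, approximate value&yes&$d^{2-\delta}$&$d^{\omega(1)}$ if $\epsilon=d^{-\omega(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Motivations and contributions}
Our main result is Theorem~\ref{main}. It implies that, with $d^{2-\delta}$ bits and queries of polynomial length, $\mathrm{poly}(d)$ gradients suffice if and only if $\kappa\le\mathrm{poly}(d)$.

The obstacle to such a bound is that a fixed function acts as an external memory. For a quadratic, any Hessian entry can be read again with two queries, so the Hessian never has to be stored. We overcome this in three steps.
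\begin{enumerate}
\item We take a Hessian with $P$ levels of very different size and add a fractional Brownian field to the gradient. The field hides each level, except along differences of queries that almost lie in the kernel of the preceding level.
\item We choose each level so that its kernel is large, but finding $s$ independent kernel vectors takes polynomially more than $s$ matrix-vector products. Under a memory constraint these costs multiply across the levels.
\item The perturbed field is not a gradient. We show that it equals the gradient of a nearly quadratic convex function outside thin random layers, which the method is unlikely to hit.
\end{enumerate}

Levels and nested time intervals were used by Blanchard~\cite{B}. Measuring progress by independent kernel vectors goes back to \cite{MSSV}, and the union bound over memory states to Borodin and Cook~\cite{BC}. The first step uses a form of local nondeterminism~\cite{Pitt}, and the second uses Gaussian conditioning as in Braverman et al.~\cite{BHSW}. The third is a quantitative version of the idea behind Alberti's Lusin-type theorem~\cite{Alb}.

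Our model differs from that of \cite{WS}. We allow free randomness, but queries have finitely many digits and function values are not exact. The question of \cite{WS} with exact values is therefore not settled here.

\subsection{Organization of the paper}
Section~2 defines the functions and the methods. Section~3 proves the lower bound. Section~4 draws consequences for discretized dynamics and for \eqref{prob}, and Section~5 discusses what remains open.

\section{Geometry of the objective and methods with bounded memory}
We write $|\cdot|$ for the Euclidean norm, $\|v\|_H=\langle v,Hv\rangle^{1/2}$, and $\Pi_S$ for the orthogonal projection onto a subspace $S$. The letter $C$ denotes absolute constants. Throughout, $d$ exceeds a sufficiently large absolute constant and $N\ge d$ is an integer.

\subsection{Flatness and growth conditions}
\begin{definition}[Flatness and growth \cite{ADR,IN}]
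Suppose that \eqref{prob} has a unique solution $x^*$, with multiplier $\lambda^*$. Put $\ell(x)=\mathcal L(x,\lambda^*)-\mathcal L(x^*,\lambda^*)$. The flatness condition $\mathbf{H1}(\gamma)$ and the growth condition $\mathbf{H2}(r)$ are, respectively,
\[
\gamma\,\ell(x)\le\langle\zeta,x-x^*\rangle\quad(\zeta\in\partial\ell(x)),\qquad K|x-x^*|^r\le\ell(x).
\]
Without constraints, $\ell=F-F^*$.
\end{definition}
The growth condition in \cite{IN} also contains the distance to the multiplier. We keep only the primal distance, since the gap $\mathcal L(x,\lambda^*)-\mathcal L(x^*,\lambda)$ does not depend on $\lambda$.

\begin{definition}[Nearly quadratic functions]
The class $\mathcal F(d,\kappa,N)$ consists of all $f\in C^\infty(\R^d)$ with $f(0)=0$ and $|\nabla f(0)|=1$ for which some symmetric matrix $H$ satisfies
\begin{equation}\label{class}
I\preceq H\preceq\kappa I,\qquad (1-1/N)H\preceq\nabla^2f(x)\preceq(1+1/N)H\quad\text{for all }x.
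\end{equation}
\end{definition}

\begin{remark}\label{geom}
Integrating \eqref{class} along a segment shows that $f$ satisfies $\mathbf{H1}(\gamma)$ with $\gamma=2(N-1)/(N+1)$ and $\mathbf{H2}(2)$ with $K=(1-1/N)/2$, on all of $\R^d$. Moreover $|x^*|\le2$ and $f(0)-f^*\le1$.
\end{remark}

\subsection{Gradient methods with bounded memory}
Let $Q=2^{-N}\mathbb Z^d\cap[-2^N,2^N]^d$.

\begin{definition}[Methods]
A deterministic \emph{$(M,T,N)$-method} consists of maps $\phi_t:\{0,1\}^M\to Q$ and measurable maps $U_t:\{0,1\}^M\times\R^d\to\{0,1\}^M$ for $1\le t\le T$. Starting from $\mu_1=0$, it computes
\[
x_t=\phi_t(\mu_t),\qquad \mu_{t+1}=U_t(\mu_t,\nabla f(x_t)).
\]
A randomized method is a random deterministic method, drawn independently of $f$. The method \emph{succeeds} on $f$ if $f(x_t)-f^*\le10^{-3}$ for some $t\le T$.
\end{definition}
An output is counted as a last query. Gradients are exact, computation between queries is unrestricted, and random bits do not count as memory. A method can be run against any field $Q\to\R^d$ in place of $\nabla f$.

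\section{The lower bound}
Call a symmetric matrix $H$ \emph{admissible} if $I\preceq H\preceq2^{N^2/2}I$. Put $\nu=2-N^{-2}$. For admissible $H$ and nonzero $v\in Q-Q$,
\begin{equation}\label{range}
2^{-N}\le\|v\|_H\le2^{N^2},\qquad \tfrac12\|v\|_H^2\le\|v\|_H^\nu\le2\|v\|_H^2 .
\end{equation}

\subsection{Perturbed gradient fields}
\begin{lemma}[A Lipschitz field is a gradient at most points]\label{real}
Let $H$ be admissible. Let $g:Q\to\R^d$ satisfy $g(0)=0$ and $|g(x)-g(y)|\le N^{-18}\|x-y\|_H$. There is a random $\psi\in C^\infty(\R^d)$, always satisfying $\psi(0)=0$ and $-H/N\preceq\nabla^2\psi\preceq H/N$, such that
\[
\Pb\big(\nabla\psi(x)\ne g(x)\big)\le N^{-2}\qquad\text{for each }x\in Q.
\]
\end{lemma}
\begin{proof}
Use the coordinates $y=H^{1/2}x$. On $Y=H^{1/2}Q$ the desired gradient is $a(y)=H^{-1/2}g(x)$, which is $N^{-18}$-Lipschitz in the Euclidean norm. We need a Hessian of norm at most $1/N$.

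Take the nested dyadic grids with sides $2^i$, $|i|\le N^2$, and translate all of them by one uniform vector in $[0,2^{N^2})^d$. By \eqref{range}, a smallest cube contains at most one point of $Y$. For each cube $J$ that meets $Y$, choose $y_J\in J\cap Y$. Put $a_J=a(y_J)-a(y_{J'})$, where $J'$ is the parent of $J$. For a largest cube put $a_J=a(y_J)$. If $J$ has side $h$, then $|a_J|\le2N^{-18}\sqrt d\,h$.

Let $\chi_J$ be a product of smooth one-dimensional cutoffs, supported in the interior of $J$ and equal to $1$ at distance at least $N^{-6}h$ from its boundary. We may assume $|\nabla\chi_J|\le C\sqrt dN^6/h$ and $\|\nabla^2\chi_J\|\le CdN^{12}/h^2$. Define
\[
\psi=\sum_J\chi_J(y)\,\langle a_J,y-y_J\rangle,
\]
and subtract its value at the origin. Each term has Hessian norm at most $Cd^2N^{-6}$. At most $3N^2$ supports overlap, so the total is at most $CN^{-2}\le1/N$.

If $y\in Y$ is farther than $N^{-6}h$ from the boundary of its cube at every scale $h$, then $\nabla\psi(y)=\sum_{J\ni y}a_J=a(y)$. This condition fails with probability at most $3N^2\cdot2dN^{-6}\le N^{-2}$.
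\end{proof}

For $H\succeq I$, let $Z_H:\R^d\to\R^d$ have independent coordinates, each a fractional Brownian field. That is, each coordinate is a centered Gaussian field $Z$ with
\[
Z(0)=0,\qquad \E(Z(x)-Z(y))^2=\|x-y\|_H^\nu .
\]
Define the perturbed oracle
\begin{equation}\label{oracle}
G_H(x)=Hx+N^{-20}Z_H(x).
\end{equation}
For distinct nonzero $x_1,\dots,x_n$, the vector $(G_H(x_1),\dots,G_H(x_n))$ is a nondegenerate Gaussian, because $\nu<2$. Let $p_H(y)$ be its density, and let $q_H(y)$ be the squared Mahalanobis distance of $y$ from its mean.

\begin{lemma}[Only differences of queries reveal the Hessian]\label{mask}
Let $H$ be admissible and $H'\succeq I$. Let $X=\{0,x_1,\dots,x_n\}\subset Q$ with $n\le2N$, and assume
\begin{equation}\label{agree}
|(H'-H)v|\le N^{-30}\|v\|_H\qquad\text{for all }v\in X-X.
\end{equation}
Then $|\log p_{H'}(y)-\log p_H(y)|\le CN^{-2}$ whenever $q_H(y)\le N^3$.
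\end{lemma}
\begin{proof}
Write $\|\cdot\|=\|\cdot\|_H$, $E=H'-H$ and $\varepsilon=N^{-30}$. For $c\in\R^X$ with $\sum c_x=0$, put
\begin{align*}
V_H(c)&=-\tfrac12\sum_{x,y}c_xc_y\|x-y\|^\nu,\\
\|c\|_*&=\min\Big\{\sum_{x,y}|\theta_{xy}|\,\|x-y\|\ :\ c=\sum_{x,y}\theta_{xy}(\delta_x-\delta_y)\Big\}.
\end{align*}
Then $V_H(c)$ is the variance of a coordinate of $\sum c_xZ_H(x)$. Since $Z_H(0)=0$, every linear combination of the $Z_H(x_t)$ has this form.

\emph{Step 1: $\|c\|_*\le CN^4V_H(c)^{1/2}$.}
First place the masses of $c$ at real points $t_0<\dots<t_n$, and let $V=-\frac12\sum c_ac_b|t_a-t_b|^\nu$. The step function $\Phi(t)=\sum_{t_a>t}c_a$ has compact support. Put
\[
I_\nu=\int_0^\infty(1-\cos\xi)\,\xi^{-1-\nu}d\xi\le N^2 .
\]
The identity $2I_\nu|t|^\nu=\int_\R(1-\cos t\xi)|\xi|^{-1-\nu}d\xi$ gives
\[
4I_\nu V=\int_\R|\hat\Phi(\xi)|^2|\xi|^{1-\nu}d\xi .
\]
Let $\Phi_a$ be the value of $\Phi$ on $(t_a,t_{a+1})$, and let $h_a=t_{a+1}-t_a$. Integrate $\Phi$ against a fixed smooth probability density supported in $(0,1)$, rescaled to this interval. Parseval's identity and Cauchy--Schwarz yield
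\begin{equation}\label{oneD}
|\Phi_a|\,h_a^{\nu/2}\le CN\,V^{1/2}.
\end{equation}

Now project $X$ by $x\mapsto\langle\omega,x\rangle$ with $\omega\sim\mathcal N(0,H)$, and call the resulting quantity $V_\omega\ge0$. The $\nu$-th absolute moment of a standard normal variable is at most $1$, so $\E V_\omega\le V_H(c)$. There are at most $3N^2$ pairs in $X$. Hence, with probability at least $1/2$, all $v\in X-X$ satisfy $|\langle\omega,v\rangle|\ge\|v\|/(6N^2)$.

On this event, order $X$ by projection as $x_{(0)},\dots,x_{(n)}$. Then $c=\sum_a\Phi_a(\delta_{x_{(a+1)}}-\delta_{x_{(a)}})$. By \eqref{range} and \eqref{oneD},
\[
|\Phi_a|\,\|x_{(a+1)}-x_{(a)}\|\le CN^3V_\omega^{1/2}.
\]
Summing over $a$ gives $\|c\|_*^2\le CN^8V_\omega$ on the event. Taking expectations proves Step~1.

\emph{Step 2: $|V_{H'}(c)-V_H(c)|\le C\varepsilon\|c\|_*^2$.}
Let $\Delta(z)=\|z\|_{H'}^\nu-\|z\|^\nu$. By bilinearity it suffices to prove
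\begin{equation}\label{mixed}
|\Delta(z+u+v)-\Delta(z+u)-\Delta(z+v)+\Delta(z)|\le C\varepsilon\|u\|\|v\|
\end{equation}
when $u$, $v$ and the four arguments lie in $X-X$. Assume $0<\|u\|\le\|v\|$.

Call a vector $a$ \emph{tame} if $|Ea|\le3\varepsilon\|a\|$ and $\|a\|\ge2^{-N-1}$. Nonzero elements of $X-X$ are tame. If $a$ is tame, then $|\langle Ea,b\rangle|\le3\varepsilon\|a\|\|b\|$ for every $b$, since $H\succeq I$. Also $\|a\|^{\nu-2}\le2$. Compare the formulas
\begin{align*}
\partial_u\|a\|^\nu&=\nu\|a\|^{\nu-2}\langle a,Hu\rangle,\\
\partial_u\partial_v\|a\|^\nu&=\nu\|a\|^{\nu-2}\langle u,Hv\rangle+\nu(\nu-2)\|a\|^{\nu-4}\langle a,Hu\rangle\langle a,Hv\rangle
\end{align*}
with their counterparts for $H'$. At every tame $a$ we obtain
\[
|\Delta(a)|\le C\varepsilon\|a\|^2,\quad |\partial_u\Delta(a)|\le C\varepsilon\|a\|\|u\|,\quad|\partial_u\partial_v\Delta(a)|\le C\varepsilon\|u\|\|v\|.
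\]
If $\|z\|\ge4\|v\|$, the parallelogram $z+[0,1]u+[0,1]v$ consists of tame vectors, and the third estimate gives \eqref{mixed}.

Otherwise, bound $\Delta(z'+u)-\Delta(z')$ separately for $z'=z$ and $z'=z+v$. In both cases $\|z'\|\le5\|v\|$. If $\|z'\|\le2\|u\|$, apply the first estimate to both terms, noting that $\Delta(0)=0$. If $\|z'\|>2\|u\|$, the segment $z'+[0,1]u$ is tame and the second estimate applies. This proves \eqref{mixed}.

\emph{Step 3.}
By Steps 1 and 2, the two covariance matrices agree up to factors $1\pm N^{-5}$ in the semidefinite order. Also
\[
\Big|\sum_xc_xEx\Big|\le\varepsilon\|c\|_*\le CN^{-26}V_H(c)^{1/2}.
\]
In view of the factor $N^{-20}$ in \eqref{oracle}, the difference of the means has Mahalanobis norm at most $C\sqrt dN^{-6}\le N^{-5}$. The log-determinants therefore differ by at most $CdnN^{-5}$, and $|q_{H'}-q_H|\le CN^{-5}(1+q_H)$. The lemma follows.
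\end{proof}

\subsection{A large kernel that is hard to reach}
For a wide Gaussian matrix $R$, the nonzero spectrum of $R^\top R$ is separated from zero, so kernel vectors are cheap to compute. Inserting a square Gaussian factor removes this gap.

\begin{lemma}[Cost of finding kernel vectors]\label{kernel}
Let $R\in\R^{k\times d}$ and $D\in\R^{k\times k}$ have independent standard normal entries, with $k\le d$. Put $W=R^\top D^\top DR$. Let $m$ be even and $1\le s\le m\le k/8$. Suppose that a randomized procedure makes at most $m$ adaptive queries $x\mapsto Wx$. The probability that the span of its queries contains an $s$-dimensional subspace on which $|Rv|\le\beta|v|$ is at most
\[
e^{4m^3/k}\,(2k\beta)^{sm/2}.
\]
\end{lemma}
\begin{proof}
We use the following Gaussian conditioning fact. Suppose that a standard Gaussian matrix has been multiplied on the left and on the right by adaptively chosen vectors. Given the results, its compression to the orthogonal complements of those vectors is again standard Gaussian. This follows by induction from rotation invariance.

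\emph{Step 1: reduction to a nearly square matrix.}
We may assume that there are exactly $m$ orthonormal queries $x_1,\dots,x_m$. Put
\[
a_i=Rx_i,\qquad z_i=Da_i,\qquad y_i=D^\top z_i ,
\]
so that the $i$-th answer is $R^\top y_i$. Let $Y=\spn(y_1,\dots,y_{i-1})$ and $S=\spn(x_1,\dots,x_i)$. The earlier vectors $y_h$ and $R^\top y_h$ determine $\Pi_YR$. By the conditioning fact, round $i$ can be generated as
\begin{align*}
a_i&=\Pi_YRx_i+\Pi_{Y^\perp}u_i,\\
R^\top y_i&=R^\top\Pi_Yy_i+\sum_{h\le i}\langle a_h,\Pi_{Y^\perp}y_i\rangle x_h+|\Pi_{Y^\perp}y_i|\,\Pi_{S^\perp}g_i,
\end{align*}
where $u_i\in\R^k$ and $g_i\in\R^d$ are fresh standard Gaussian vectors.

Let $n=k+m$ and $B=[u_1,\dots,u_m,D^\top]\in\R^{k\times n}$. This matrix is standard Gaussian. Each round can be simulated with two calls $v\mapsto(Bv,B^\top Bv)$. The call $(e_i,0)$ gives $u_i$ and $Du_i$. Since $a_i-u_i\in Y$ and the earlier $Dy_h$ are known, it also gives $a_i$ and $z_i$. The call $(0,z_i)$ then gives $y_i$ and $Dy_i$.

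We have $a_i=B(e_i,\zeta_i)$ for some $\zeta_i\in\spn(z_1,\dots,z_{i-1})$. Consequently
\[
R\sum_ic_ix_i=B\Big(c,\sum_ic_i\zeta_i\Big).
\]
The argument of $B$ lies in the span of the calls and has norm at least $|c|$. It therefore suffices to bound the probability of the event $\mathcal E$ that the span of $2m$ adaptive calls contains an $s$-dimensional subspace on which $|Bv|\le\beta|v|$.

\emph{Step 2: changing the number of rows.}
We may take the calls $v_1,\dots,v_{2m}$ to be orthonormal. Gram--Schmidt applied to the $Bv_i$ gives orthonormal vectors $\ell_i$, pivots $\pi_i>0$ and vectors $\rho_i\perp v_1,\dots,v_i$ with
\[
Bv_i=\pi_i\ell_i+\sum_{h<i}\langle\rho_h,v_i\rangle\ell_h,\qquad B^\top\ell_i=\pi_iv_i+\rho_i .
\]
The answers carry the same information as the triples $(\pi_i,\ell_i,\rho_i)$. Given the past, the entries of a triple are independent. The pivot satisfies $\pi_i^2\sim\chi^2_{k-i+1}$, the vector $\ell_i$ is uniform on the unit sphere orthogonal to its predecessors, and $\rho_i$ is standard Gaussian on $\spn(v_1,\dots,v_i)^\perp$.

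Let $L$ be the upper triangular matrix with $L_{ii}=\pi_i$ and $L_{hi}=\langle\rho_h,v_i\rangle$. The event $\mathcal E$ says that $L$ has $s$ singular values at most $\beta$.

Define a second law $\Pb'$ by giving each $\pi_i^2$ an additional $2m$ degrees of freedom and changing nothing else. With $a=(k-i+1)/2$, the likelihood ratio of step $i$ has conditional second moment
\[
\frac{\Gamma(a+m)\Gamma(a-m)}{\Gamma(a)^2}=\prod_{h=0}^{m-1}\frac{a+h}{a-m+h}\le e^{m^2/(a-m)}\le e^{4m^2/k}
\]
under $\Pb'$. Multiplying over the $2m$ steps and using Cauchy--Schwarz gives
\begin{equation}\label{change}
\Pb(\mathcal E)\le e^{4m^3/k}\,\Pb'(\mathcal E)^{1/2}.
\end{equation}
We can realize $\Pb'$ by reading $(\pi_i,\rho_i)$ from a standard Gaussian matrix $B'\in\R^{(n+m)\times n}$ and drawing the $\ell_i\in\R^k$ separately. Then $L$ has the singular values of $B'[v_1,\dots,v_{2m}]$. Hence, on $\mathcal E$, the matrix $B'$ has $s$ singular values at most $\beta$.

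\emph{Step 3: small singular values of a tall matrix.}
In that case the principal $s\times s$ minors of $(B'^\top B')^{-1}$ sum to at least $\beta^{-2s}$. One of them is therefore at least $(n\beta^2)^{-s}$. By Jacobi's identity and Gram--Schmidt, the reciprocal of a fixed such minor is a product of independent variables $\chi^2_{m+1},\dots,\chi^2_{m+s}$. For $h\ge1$,
\[
\E(\chi^2_{m+h})^{-m/2}=\frac1{h(h+2)\cdots(h+m-2)}\le1 .
\]
Markov's inequality and a union bound give
\[
\Pb'(\mathcal E)\le n^s(n\beta^2)^{sm/2}\le(2k\beta)^{sm}.
\]
Substitution in \eqref{change} completes the proof.
\end{proof}

\subsection{Induction over the levels}
A finite set of unit vectors is \emph{$(s,\eta)$-thin} if all its elements lie within distance $\eta$ of one subspace of dimension at most $s$.

\begin{lemma}[Thin sets]\label{thin}
\begin{itemize}
\item[(i)] A set that is not $(s,\eta)$-thin contains $v_1,\dots,v_s$ with $|\sum c_iv_i|\ge\eta\max_i|c_i|$ for all $c\in\R^s$.
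\item[(ii)] In an $(s,\eta)$-thin set, a sequence whose terms each have distance more than $\sqrt{2s\eta}$ from the span of their predecessors has fewer than $2s$ terms.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), choose $s$ vectors that span a parallelepiped of maximal volume. Each maximizes the distance to the span of the others, so this distance exceeds $\eta$.

For (ii), a sequence of $2s$ terms would span volume greater than $(2s\eta)^s$. But their matrix has all singular values at most $\sqrt{2s}$, and at least $s$ of them at most $\sqrt{2s}\,\eta$. This is a contradiction.
\end{proof}

Fix integers $P,w,M,N$ with
\begin{equation}\label{param}
P\ge1,\qquad w\ge11,\qquad N\ge\max\{d,w^P\},\qquad d\le M\le\frac{10^{-9}d^2}{P^2w^6}.
\end{equation}
Put $k=\lfloor d/(200P)\rfloor$, $s=\lfloor k/(48w^4)\rfloor$ and $m=6w^2s$. Since $d\ge10^9P^2w^6$, we have $k\ge d/(400P)$ and $s\ge k/(96w^4)\ge2$. It follows that
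\begin{equation}\label{sm}
m\le k/8,\qquad m^2\le sk,\qquad sm\ge\frac{k^2}{1536\,w^6}\ge M.
\end{equation}
For $0\le j\le P$ let $\Lambda_j=N^{35\cdot11^{P-j}}$. Thus $\Lambda_{j-1}=\Lambda_j^{11}$ and $\Lambda_j\ge N^{35}$. Take independent copies $(R_j,D_j,W_j)$, $1\le j\le P$, of the matrices in Lemma~\ref{kernel}, and set
\[
H=I+\sum_{j=1}^P\Lambda_j^{10}\,W_j .
\]
Given these matrices, draw $G_H$ as in \eqref{oracle}.

Let $\mathcal G$ be the event that $\|W_j\|\le d^3$ and $\sigma_{\min}(D_j)\ge d^{-2}$ for all $j$. We have $\E\operatorname{tr}W_j=k^2d$. If $\sigma_{\min}(D_j)<t$, then some column is within $\sqrt k\,t$ of the span of the others, and this has probability at most $k^{3/2}t$. Hence $\Pb(\mathcal G)\ge0.99$. On $\mathcal G$ we have $H\preceq\Lambda_0I$. Since $\Lambda_0\le N^{35N}$, the matrix $H$ is then admissible.

Put $R_0=0$. Call $v\neq0$ \emph{$j$-null} if $|R_jv|\le\Lambda_j^{-4}|v|$. On $\mathcal G$, the bound $\|v\|_H\ge\Lambda_j^5d^{-2}|R_jv|$ shows that
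\begin{equation}\label{notnull}
|v|\le d^2\Lambda_j^{-1}\|v\|_H\qquad\text{if $v$ is not $j$-null.}
\end{equation}

Fix a deterministic $(M,w^P,N)$-method. A \emph{$j$-segment} is a run of $w^j$ consecutive steps against $G_H$, started at a time $t\equiv1\pmod{w^j}$ from an \emph{arbitrary} memory state. Let $\mathcal C_j$ be the following event:
\begin{quote}
For every two $j$-segments, if $X$ consists of their queries and the origin, then the normalized $j$-null vectors of $X-X$ form an $(s,\Lambda_j^{-3})$-thin set.
\end{quote}
We use two segments because the ends of a difference may be queried far apart in time.

\begin{lemma}[Short runs find few kernel directions]\label{induct}
$\Pb(\mathcal G\cap\mathcal C_P)\ge0.98$.
\end{lemma}
\begin{proof}
The event $\mathcal C_0$ always holds, since $s\ge2$. It suffices to show
\[
\Pb\big((\mathcal G\cap\mathcal C_{j-1})\setminus\mathcal C_j\big)\le N^{-2}\qquad(1\le j\le P).
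\]
Fix the starting times and states of two $j$-segments, and run one after the other. This is a deterministic adaptive procedure. Omit repeated queries and queries at the origin, whose answers are already known. Call the remaining queries $x_1,\dots,x_n$, where $n\le2N$, and their answers $y_1,\dots,y_n$. Put $X_t=\{0,x_1,\dots,x_t\}$.

\emph{Step 1: few products with $W_j$ explain the run.}
We maintain a list of unit vectors, initially empty. When $x_t$ is proposed, inspect the differences $x_t-x$, $x\in X_{t-1}$, in order. Append a normalized difference if it is $(j-1)$-null and has distance more than $\Lambda_{j-1}^{-1}$ from the span of the list. Let $V_t$ be the matrix of listed vectors after this inspection, and let $S_t$ be their span.

The two $j$-segments split into $2w$ segments of level $j-1$, which form at most $2w^2$ pairs. On $\mathcal C_{j-1}$, the normalized $(j-1)$-null differences are therefore $(2w^2s,\Lambda_{j-1}^{-3})$-thin. Since $4w^2s\le\Lambda_{j-1}$, Lemma~\ref{thin}(ii) shows that the list has fewer than $4w^2s$ vectors.

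Define $H_t$ by replacing $W_j$ in $H$ with
\[
W^{(t)}=W_jV_t\,(V_t^\top W_jV_t)^{+}\,V_t^\top W_j ,
\]
where $+$ denotes the pseudoinverse. This matrix can be computed from $V_t$ and $W_jV_t$. It equals $W_j^{1/2}\Pi W_j^{1/2}$, where $\Pi$ projects onto $W_j^{1/2}S_t$. Hence $0\preceq W^{(t)}\preceq W_j$, and $W^{(t)}=W_j$ on $S_t$. On $\mathcal G$ it follows that
\[
|(H_t-H)v|\le\Lambda_j^{10}d^3\dist(v,S_t).
\]
Let $v\in X_t-X_t$ be nonzero. If $v$ is $(j-1)$-null, then $\dist(v,S_t)\le\Lambda_{j-1}^{-1}|v|$ by construction. Otherwise \eqref{notnull} applies at level $j-1$. In both cases
\begin{equation}\label{explained}
|(H_t-H)v|\le\Lambda_j^{10}d^5\Lambda_{j-1}^{-1}\|v\|_H\le N^{-30}\|v\|_H .
\end{equation}

\emph{Step 2: simulation.}
Consider a simulated run with the same matrices, in which $y_t$ is drawn from the density
\[
p_{H_t}(y_1,\dots,y_t)\,/\,p_{H_t}(y_1,\dots,y_{t-1}).
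\]
Given the matrices of the other levels, this simulation accesses level $j$ only through products of $W_j$ with listed vectors. In the real run, the conditional density of $y_t$ is the same expression with $H$ in place of $H_t$.

In the real run, $q_H(y_1,\dots,y_t)$ is the sum of the squared norms of the first $t$ standardized innovations. It is therefore nondecreasing in $t$. Its final value is stochastically dominated by $\chi^2_{2dN}$, and so exceeds $N^3$ with probability at most $e^{-N^3/5}$.

Fix matrices in $\mathcal G$ and a transcript with $q_H\le N^3$. By \eqref{explained}, Lemma~\ref{mask} applies to each of the at most $4N$ numerators and denominators above. The real and simulated densities of the transcript thus differ by a factor at most $e^{C/N}\le2$. For every event $\mathcal E$ determined by the matrices and the transcript, we obtain
\begin{equation}\label{transfer}
\Pb(\mathcal G\cap\mathcal E)\le2\,\Pb_{\rm sim}(\mathcal E)+e^{-N^3/5}.
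\end{equation}

\emph{Step 3: union bound.}
Fix also $s$ pairs of indices in $\{0,\dots,2N\}$, with $x_0=0$. Let $\mathcal E$ be the event that
\begin{itemize}
\item the list has fewer than $4w^2s$ vectors, and
\item the $s$ indexed differences exist, are linearly independent, and span a space on which $|R_jv|\le N^{-34}|v|$.
\end{itemize}
Stop the simulation if the list reaches $4w^2s$ vectors. Otherwise, let it also multiply the $s$ indexed differences by $W_j$ at the end. It uses at most $m$ products. Lemma~\ref{kernel} and \eqref{sm} give
\[
\Pb_{\rm sim}(\mathcal E)\le e^{4sm}(2N^{-33})^{sm/2}\le N^{-15sm}.
\]

Suppose that $\mathcal C_{j-1}$ holds and $\mathcal C_j$ fails. For some pair of segments, Lemma~\ref{thin}(i) gives $s$ independent $j$-null differences on whose span
\[
|R_jv|\le s\Lambda_j^{-4}\Lambda_j^{3}|v|\le N^{-34}|v| .
\]
Together with Step~1, this shows that $\mathcal E$ occurs for some choice of starting data and indices. Since $M\le sm$, the number of choices is at most
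\[
(N2^M)^2(2N+1)^{2s}\le N^{8sm}.
\]
By \eqref{transfer} and $sm\le N^2$, the total probability is at most
\[
N^{8sm}\big(2N^{-15sm}+e^{-N^3/5}\big)\le N^{-2}.\qedhere
\]
\end{proof}

\subsection{The main theorem}
\begin{theorem}[Memory--query lower bound]\label{main}
Assume \eqref{param}, and let
\[
\kappa=N^{35\cdot11^P},\qquad T\le w^P/d .
\]
For every randomized $(M,T,N)$-method there is a function $f\in\mathcal F(d,\kappa,N)$ on which it succeeds with probability less than $1/2$.
\end{theorem}
\begin{proof}
Suppose that some method succeeds with probability at least $1/2$ on every member of the class. Draw $H$ and $Z_H$ as above.

We have $|Q|\le2^{3N^2}$. By \eqref{range}, Gaussian concentration and a union bound, on $\mathcal G$ the inequality
\[
|Z_H(x)-Z_H(y)|\le N^2\|x-y\|_H\qquad\text{for all }x,y\in Q
\]
fails with conditional probability at most $2^{6N^2}e^{-N^4/8}$. When $\mathcal G$ and this inequality hold, apply Lemma~\ref{real} to $g=N^{-20}Z_H$, with an independent grid shift. Define
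\[
f_i(x)=\tfrac12\langle x,Hx\rangle+\psi(x)-\langle e_i,x\rangle,\qquad i=1,\dots,d,
\]
where $e_1,\dots,e_d$ is the standard basis. Let $\mathcal A$ be the event that this construction applies and $\nabla\psi(0)=0$. Then $\Pb(\mathcal A)\ge0.98$, and on $\mathcal A$ every $f_i$ lies in $\mathcal F(d,\kappa,N)$.

Let $\mathcal I$ be the set of $i$ for which the method succeeds on $f_i$, with $\mathcal I=\emptyset$ outside $\mathcal A$. Our assumption gives
\begin{equation}\label{many}
\E|\mathcal I|\ge0.49\,d .
\end{equation}

For an upper bound, fix the randomness of the method. Form a combined method that runs it $d$ times from the blank state and subtracts $e_i$ from every answer in run $i$. The index $i$ is determined by the time, so the combined method has $M$ bits. Pad it to $w^P$ steps and run it against $G_H$.

Its at most $N$ queries are independent of the grid shift. By Lemmas~\ref{real} and~\ref{induct}, with probability at least $0.95$ the events $\mathcal A$ and $\mathcal C_P$ hold and $\nabla\psi=N^{-20}Z_H$ at all these queries. On this event, run $i$ is exactly the run of the original method on $f_i$. We bound $|\mathcal I|$ on this event.

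The matrix $I-H^{-1}$ has norm at most $1$ and rank at most $Pk\le d/200$. Hence at most $d/8$ indices satisfy $|e_i-H^{-1}e_i|>1/5$. Let $i\in\mathcal I$ be any other index, and let $\hat x_i$ be a successful query of run $i$. By \eqref{class}, the minimizer $x_i^*$ of $f_i$ satisfies
\[
\|x_i^*-H^{-1}e_i\|_H\le2/N,\qquad \|\hat x_i-x_i^*\|_H\le0.05 .
\]
Therefore $\|\hat x_i\|_H\le1.1$ and $|\hat x_i-e_i|\le0.3$. In particular $|\hat x_i|\ge0.7$, so \eqref{notnull} shows that $\hat x_i=\hat x_i-0$ is $P$-null.

The combined run is one $P$-segment. Thus $\mathcal C_P$ gives a subspace $S$ of dimension at most $s$ such that $\dist(e_i,S)\le1/2$ for all these indices $i$. Since $\sum_i|\Pi_Se_i|^2\le s$, there are at most $2s$ of them. Hence $|\mathcal I|\le d/8+2s\le d/4$ on our event.

It follows that $\E|\mathcal I|\le d/4+0.05\,d=0.3\,d$, which contradicts \eqref{many}.
\end{proof}

\section{Consequences for discretized dynamics}
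\subsection{Dependence on the condition number}
\begin{corollary}[Superpolynomial query complexity]\label{rate}
Fix $\delta\in(0,1)$, and let $d$ be sufficiently large in terms of $\delta$. For $d^{400}\le\kappa\le e^d$, put $P=\lfloor\log_{400}\log_d\kappa\rfloor$ and $N=d^P$. Suppose that a randomized $(M,T,N)$-method with $M\le d^{2-\delta}$ succeeds with probability at least $1/2$ on every $f\in\mathcal F(d,\kappa,N)$. Then
\[
T>d^{\delta P/8-1}\ge d^{-2}\,(\log_d\kappa)^{(\delta\ln d)/48}.
\]
\end{corollary}
\begin{proof}
We may assume $M\ge d$. Take $w=\lfloor d^{\delta/7}\rfloor\ge d^{\delta/8}$. Since $P\le\ln d$, condition \eqref{param} holds for large $d$. Moreover $N^{35\cdot11^P}\le d^{400^P}\le\kappa$. Theorem~\ref{main} gives $T>w^P/d$. The last inequality follows from $P\ge\frac16\ln\log_d\kappa-1$.
\end{proof}

If $\kappa=d^{\omega(1)}$, then $P\to\infty$, and both the bound on $T$ and the allowed number of digits are superpolynomial. The exponent of $\log\kappa$ grows with $d$, so no bound of the form $\mathrm{poly}(d,\log\kappa)$ can hold. If $\kappa=d^{O(1)}$, gradient descent succeeds in polynomially many steps.

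\begin{remark}[The memory exponent $2$ is sharp]
For $f\in\mathcal F(d,\kappa,N)$, a gradient of norm at most $10^{-2}$ certifies success. A larger gradient separates the query from the ball of radius $10^{-3}/\kappa$ about $x^*$. By \cite[Theorem~3.2]{BZJ2}, feasibility problems with inner radius $\epsilon\le d^{-1/2}$ can be solved with $O(d\log(1/\epsilon))$ separations and $O(d^2\log(1/\epsilon))$ bits. Hence $O(d\log\kappa)$ gradients suffice with $O(d^2\log\kappa)$ bits.
\end{remark}

\begin{remark}[Lipschitz normalization]
On the unit ball, the function $f(2x)/(10\kappa)$ is $1$-Lipschitz and attains its global minimum. Success corresponds to accuracy $\epsilon=10^{-4}/\kappa$. For gradient methods on the unit ball, Corollary~\ref{rate} therefore excludes polynomial query complexity throughout the range of accuracies in \cite[Question~2]{WS}.
\end{remark}

\subsection{Function values, constraints and implicit steps}
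\begin{corollary}[Approximate values do not help]\label{values}
Suppose that each answer also contains a number $\tilde f(x)$ with
\[
|\tilde f(x)-f(x)|\le\frac2N\big(1+|f(x)|\big),
\]
and that the method must succeed for every such $\tilde f$. Then Theorem~\ref{main} and Corollary~\ref{rate} remain true.
\end{corollary}
\begin{proof}
Take $\tilde f(x)=\frac12\langle\nabla f(0)+\nabla f(x),x\rangle$. By \eqref{class},
\[
|f(x)-\tilde f(x)|=\Big|\int_0^1\big(\tfrac12-t\big)\langle x,\nabla^2f(tx)x\rangle\,dt\Big|\le\frac{\|x\|_H^2}{4N}.
\]
Also $f(x)\ge\frac12(1-1/N)\|x\|_H^2-\|x\|_H\ge\frac14\|x\|_H^2-2$. So this choice has the stated accuracy. The combined method in the proof of Theorem~\ref{main} knows $\nabla f_i(0)=-e_i$. It can therefore compute $\tilde f_i(x)$ from the gradient during each update, and the proof is unchanged.
\end{proof}

\begin{corollary}[Linear equality constraints]
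In the setting of Theorem~\ref{main}, the same lower bound holds for reaching Lagrangian gap $\ell\le10^{-4}$ in two-block problems \eqref{prob}. It holds even when only $f^1$ is unknown and the Lagrangian satisfies, globally, $\mathbf{H1}(\gamma)$ with $\gamma=2(N-2)/(N+2)$ and $\mathbf{H2}(2)$ with $K=1/5$.
\end{corollary}
\begin{proof}
Take $f^1=f-\frac14|\cdot|^2$, $f^2=\frac14|\cdot|^2$ and the constraint $x^1-x^2=0$. Gradients of $f^1$ and of $f$ carry the same information. The Hessian of $f^1$ lies between $(1-2/N)(H-I/2)$ and $(1+2/N)(H-I/2)$, and $H-I/2\succeq H/2$. Integration along segments gives the two geometric conditions and $f(x^1)-f^*\le3\ell(x^1,x^2)$.
\end{proof}

\begin{remark}[Implicit steps and fixed points]
For $f\in\mathcal F(d,\kappa,N)$, the map $x\mapsto x-\nabla f(x)/(4\kappa)$ is a contraction with factor at most $1-1/(8\kappa)$. It is also the gradient of a convex function, so by Moreau's characterization~\cite{Mor} it is the proximal map of a closed convex function. Evaluating it is equivalent to evaluating $\nabla f$, and any point within $1/(50\sqrt\kappa)$ of its fixed point is successful. The lower bound thus applies to exact fixed-point oracles and to exact proximal oracles with a fixed step.
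\end{remark}

\section{Conclusions and discussions}
Flatness and growth conditions describe the exponent of an asymptotic rate. We have shown that they cannot make the running time of a low-memory gradient method polynomial in $d$ and $\log\kappa$. This remains true when the conditions hold globally and the Hessian is constant up to a superpolynomially small relative error. The obstruction comes from the size of the state, so it applies to every explicit discretization of \eqref{flow} with such a state, whatever its parameters.

We do not prove a matching upper bound, and the case of exact function values is left open. With exact values, bisection can locate the layers of Lemma~\ref{real}, and gradients inside those layers may reveal the hidden levels. Extending the result would require a way to control that information.

\end{document}
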